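# Facets and Face Numbers of the Sample Minkowski Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered sample of $n$ points from an absolutely continuous law in $\mathbb R^d$ lists the facet area vectors of a polytope, the sample Minkowski polytope. We determine its local structure for $d\ge3$. If the law has a finite mean, the empirical distribution of the rescaled facets and of their combinatorial types converges almost surely. The limit is described by a tessellation with Poisson sites and prescribed cell volumes, which we construct and characterize. If the density also has an exponentially decaying upper bound and is bounded below near the mean, as in the log-concave case, then the number of $j$-faces divided by $n$ converges in mean to a positive constant. For uniform samples from a convex body, this constant depends only on $d$ and $j$.

## 1. Introduction

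Face numbers of random polytopes have been studied mostly for convex hulls. For $n$ uniform points in a convex body in $\mathbb R^d$, the expected number of $j$-faces of the hull has order $n^{(d-1)/(d+1)}$ if the body is smooth and positively curved, and order $(\log n)^{d-1}$ if it is a polytope [15]. Bonetti and Vitale [4] studied a different polytope attached to a sample. The centered points are read as facet area vectors, and Minkowski's existence theorem produces the *sample Minkowski polytope* $P_n$. They proved that $P_n$ converges to a convex body $K$. Later work has made this type of convergence quantitative [1], [5].

These results do not say what $P_n$ looks like as a polytope. It has $n$ facets by construction, but what are their shapes, and how many vertices are there? The upper bound theorem allows order $n^{\lfloor d/2\rfloor}$ vertices, and for $d\ge4$ we know of no better estimate in the literature.

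We answer both questions for $d\ge3$. Under the hypotheses of the strong law in [4], namely a density and a finite mean, we prove a strong law for the facets (Theorem 4). A typical facet is a cell of a canonical random tessellation (Theorem 3), stretched according to the curvature of $K$. No smoothness of $K$ is assumed. Under bounds satisfied by every log-concave density, the number of neighbors of a facet has an exponential tail, and each face number divided by $n$ converges in mean (Theorem 5). In contrast with the convex hull, uniform samples from all convex bodies give the same limit.

The difficulty is that the positions of the facets solve a global nonlinear system. In random Voronoi diagrams [7] and Poisson–Laguerre tessellations [13] the weights are given in advance, so a cell can be read off from nearby points. The closest earlier work is in optimal transport. Huesmann and Sturm [10] constructed a tessellation with Poisson sites and unit cell volumes by minimizing the quadratic cost per unit volume, which is finite in dimension at least three. In the plane, Goldman, Huesmann, and Otto [8] obtained limits along subsequences and asked about their uniqueness. Our characterization needs no finite cost, and it covers the plane and random volumes. It rests on a stationary version of the classical Brunn–Minkowski proof of uniqueness in Minkowski's problem. We borrow the use of randomly placed cubes from [10], the view from a random point from [2], and the geometry of sections from Caffarelli's regularity theory [6], [9].

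## 2. Background and Preliminaries

Throughout, $d\ge3$ and $m=d-1$. We write $|\cdot|$ for Lebesgue measure in $\mathbb R^m$, $B(z,s)$ for a closed ball, $h_K$ for the support function, $S^\circ$ for the polar, and $\operatorname{cen}S$ for the centroid. A polytope $F$ has combinatorial type $[F]$ and $f_j(F)$ faces of dimension $j$. See [16] for convex bodies and [11] for random measures.

Let $X,X_1,X_2,\dots$ be iid with density $p$ and finite mean. We may assume $EX=0$. For $n>d$, put $Y_i=X_i-\overline X_n$ and $U_i=Y_i/\|Y_i\|$. Then $P_n$ is the polytope with Steiner point $0$ whose facets $F_1,\dots,F_n$ have outer normals $U_i$ and areas $\|Y_i\|/n$.

Let $\sigma$ be the law of $X/\|X\|$. Given $X/\|X\|=v$, let $\rho(v)$ be the conditional mean of $\|X\|$, and let $\nu_v$ be the conditional law of $\|X\|/\rho(v)$. For $\sigma$-almost every $v$, the law $\nu_v$ is absolutely continuous with mean one. Let $K$ be the convex body with Steiner point $0$ and surface area measure $\varphi=\rho\sigma$.

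**Theorem 1** [4]. *Almost surely, $P_n\to K$ in the Hausdorff metric.*

For a convex function $w$ on $\mathbb R^m$, let $w^*$ be its Legendre transform, $Mw(A)=|\partial w(A)|$ its Monge–Ampère measure, $D^2w$ its Hessian measure, and $\Delta w$ the trace of $D^2w$. These measures are vaguely continuous under locally uniform convergence; see [9] for $Mw$. The absolutely continuous part of $D^2w$ has Alexandrov's pointwise Hessian as its density. Magnifying at a point where this Hessian exists shows that its determinant is the density of the absolutely continuous part of $Mw$.

**Theorem 2** [6]. *If $u$ is convex on $\mathbb R^m$ and $Mu$ has a density that is locally bounded above and away from zero, then $u$ is strictly convex.*

Indeed, the localization theorem of [6] says that a contact set with more than one point has no extreme point. It would then contain a line, forcing $Mu=0$.

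If the affine function $\ell$ supports $w$ at $z$, then

$$\sup_{B(z,s)}(w-\ell)\le Cs^{2-m}\Delta w(B(z,2s)).\tag{1}$$

To see this, note that the mean of $w-\ell$ over the sphere of radius $t$ about $z$ is convex in $t$, vanishes at $0$, and has right derivative $ct^{1-m}\Delta w(B(z,t))$. By subharmonicity, the left side of (1) is at most a multiple of this mean at $t=2s$.

Let $\mathcal W$ be the space of convex functions modulo affine functions. Representing each class by its member orthogonal to the affine functions in $L^2(B(0,1))$, and using locally uniform convergence, makes $\mathcal W$ Polish. By (1), a family whose Laplacians are uniformly bounded on each ball is relatively compact.

A *configuration* $\xi=\sum\delta_{(z_i,r_i)}$ consists of *sites* $z_i\in\mathbb R^m$, finitely many in each ball, with *masses* $r_i>0$. Configurations converge if their sites and masses converge in every ball whose boundary contains no site of the limit. Put $\xi^\#=\sum r_i\delta_{z_i}$. The relation $Mw=\xi^\#$ is preserved under limits.

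We view $P_n$ in a chart. Let $\pi:\mathbb R^d\to\mathbb R^m$ drop the last coordinate, and write points of the upper half-space as $r(y,1)$ with $r>0$. In these coordinates $X$ has density $q(y,r)=r^mp(ry,r)$. Put

$$\lambda(y)=\int q(y,r)\,dr,\qquad b(y)=\int rq(y,r)\,dr,\qquad u_n(y)=h_{P_n}(y,1),\qquad u(y)=h_K(y,1).$$

The subdifferential of $u_n$ or $u$ at $y$ is the projection of the face with outer normal $(y,1)$. Hence $Mu=b(y)\,dy$. Also, if $Y_i=r_i(y_i,1)$ with $r_i>0$, then $\partial u_n(y_i)=\pi F_i$ has volume $r_i/n$. Summing over these $i$, define the magnifications

$$w_{n,y}(z)=n^{2/m}u_n(y+n^{-1/m}z),\qquad \xi_{n,y}=\sum_i\delta_{(n^{1/m}(y_i-y),\,r_i)}.\tag{2}$$

Then $Mw_{n,y}=\xi_{n,y}^\#$, and the subdifferential of $w_{n,y}$ at the $i$th site is $n^{1/m}\pi F_i$.

## 3. The Limiting Tessellation

Let $\nu$ be a law on $(0,\infty)$ with mean one, and let $\Pi=\sum\delta_{(z_i,r_i)}$ be a Poisson configuration with intensity $dz\,\nu(dr)$. A *solution* is a random element $w$ of $\mathcal W$, defined jointly with $\Pi$, such that the law of $(\Pi,w)$ is translation invariant and

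$$Mw=\Pi^\#,\qquad E\,\Delta w([0,1)^m)\le m.$$

**Theorem 3.** *There is a measurable map $W$ such that $W(\Pi)$ is a solution and every solution equals $W(\Pi)$ almost surely. The cells $Z_i=\partial W(\Pi)(z_i)$, defined up to a common translation, almost surely form a locally finite face-to-face tessellation of $\mathbb R^m$ by polytopes of volumes $r_i$. If $\nu$ is absolutely continuous, then almost surely no point lies in more than $m+1$ cells.*

*Proof.* **Growth.** Let $w$ be a solution, normalized so that $w\ge w(0)=0$, and put $w_s(z)=s^{-2}w(sz)$. Apply the ergodic theorem for stationary random measures to boxes with a corner at the origin, and then use inclusion–exclusion. Almost surely $D^2w_s\to A\,dz$ vaguely as $s\to\infty$, where $A$ is a random positive semidefinite matrix with $E\operatorname{tr}A\le m$. By (1) and the normalization, $w_s\to\frac12\langle Az,z\rangle$ locally uniformly.

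By the law of large numbers, $Mw_s$ tends to Lebesgue measure, so $\det A=1$. Thus $\operatorname{tr}A\ge m$, with equality only if $A=I$. We conclude that almost surely

$$w(z)\sim\tfrac12\|z\|^2\qquad(\|z\|\to\infty).\tag{3}$$

Lemma 1 below now gives the tessellation.

**Uniqueness.** Couple two solutions $w,w'$ so that they are conditionally independent given $\Pi$. The triple is stationary. The function $\bar w=(w+w')/2$ has subdifferential $(Z_i+Z_i')/2$ at $z_i$, so the Brunn–Minkowski inequality gives $M\bar w\ge\Pi^\#$. But $\bar w$ also satisfies (3), so both measures have asymptotic density one. Their difference is a stationary nonnegative measure of density zero, and therefore vanishes almost surely. Equality in the Brunn–Minkowski inequality gives $Z_i'=Z_i+e_i$ for some vectors $e_i$.

Suppose that $Z_i\cap Z_j$ is a facet of $Z_i$. Its normal is $z_j-z_i$. Its translate by $e_i$ is a facet $Z_i'\cap Z_k'$ of $Z_i'$, with normal $z_k-z_i$. No three sites are collinear, so $k=j$. By symmetry,

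$$(Z_i\cap Z_j)+e_i=Z_i'\cap Z_j'=(Z_i\cap Z_j)+e_j,$$

whence $e_i=e_j$. Any two cells are joined by a chain of adjacent cells, so all the $e_i$ are equal. The gradients of $w^*$ and $w'^*$ are then translates of each other, and $w-w'$ is affine. Thus the conditional law of a solution given $\Pi$ is a point mass, the same for all solutions.

**Existence.** Let $\zeta$ be uniform in $[-\frac12,\frac12]^m$ and independent of $\Pi$. Let $\Pi_L$ be the restriction of $\Pi$ to $L(\zeta+[-\frac12,\frac12]^m)$, and let $\Omega_L$ be the cube centered at $0$ whose volume is the total mass of $\Pi_L$. By [3], there are numbers $h_i$, unique up to a common additive constant, such that the domains of linearity $Z_i^L$ in $\Omega_L$ of

$$\phi_L(x)=\max_i(\langle x,z_i\rangle-h_i)$$

have volumes $r_i$. Put $w_L(z)=\max_{x\in\Omega_L}(\langle x,z\rangle-\phi_L(x))$, or $w_L=0$ if there are no sites. Then $w_L(z_i)=h_i$ and $Mw_L=\Pi_L^\#$.

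The pair $(\Pi_L,w_L)$ is distributed as this construction in a fixed cube of side $L$, seen from an independent uniform point of the cube. A fixed translation therefore changes its law by $O(1/L)$ in total variation. Each partial derivative of $w_L$ varies by at most the side of $\Omega_L$, whose mean is at most $L$. Averaging over the uniform point gives

$$E\int\chi\,d\Delta w_L\le m(1+2s/L)^{m-1}$$

for continuous $\chi\ge0$ with integral one and support in $B(0,s)$. Hence $(\Pi,w_L)$ is tight, and every limit in law is a solution. This proves existence. Moreover, every limit in law of $(\Pi,w_L,W(\Pi))$ has equal last two coordinates, so $w_L\to W(\Pi)$ in probability.

**Vertices.** Let $\nu$ be absolutely continuous. Fix a sequence of values of $L$ along which $w_L$ converges almost surely. Call a pair $(\xi,\zeta)$ *convergent* if the functions $w_L$ built from it converge in $\mathcal W$ along this sequence.

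Given sites $z_1,\dots,z_{m+2}$, choose measurably $a\ne0$ with $\sum a_j=0$ and $\sum a_jz_j=0$. The functional $a(w)=\sum a_jw(z_j)$ is well defined on $\mathcal W$, and it vanishes if the $m+2$ cells share a point. By the multivariate Mecke formula [12], it suffices to prove the following. Fix $\zeta$, these sites, and the rest of the configuration. Then the mass vectors $r\in(0,\infty)^{m+2}$ that give a convergent pair with limit satisfying $a(w)=0$ form a Lebesgue null set. We show that this set meets each line parallel to $a$ at most once.

Suppose that $r$ and $r'=r-ta$, with $t\neq0$, both give convergent pairs. For large $L$ the two constructions have the same cube $\Omega_L$. Mark the objects of the second by primes, and put

$$g_i(x)=\phi_L(x)-\langle x,z_i\rangle+h_i\ge0.$$

On $Z_i^L$ we have $g_i'=\phi_L'-\phi_L+h_i'-h_i$, and symmetrically on $Z_i'^L$. Therefore

$$\sum_i\int_{Z_i^L}g_i'+\sum_i\int_{Z_i'^L}g_i=\sum_i(r_i-r_i')(h_i'-h_i)=t\,\bigl(a(w_L')-a(w_L)\bigr).$$

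Choose $j$ with $r_j>r_j'$. For $s>0$, the set $\{x\in\Omega_L:g_j'(x)\le s\}$ equals

$$\partial_sw_L'(z_j)=\{x:\langle x,z-z_j\rangle\le w_L'(z)-w_L'(z_j)+s\ \text{ for all }z\}.$$

Keeping only the integral of $g_j'$ over $Z_j^L$, we obtain

$$t\,\bigl(a(w_L')-a(w_L)\bigr)\ge s\,\bigl(r_j-|\partial_sw_L'(z_j)|\bigr).$$

The volume on the right is upper semicontinuous on $\mathcal W$, so the inequality passes to the limits $w,w'$. As $s\downarrow0$, we have $|\partial_sw'(z_j)|\downarrow|\partial w'(z_j)|=r_j'<r_j$. Hence $a(w')\ne a(w)$, as required. □

**Lemma 1.** *Let $\xi$ have distinct sites, let $Mw=\xi^\#$, and suppose that $w(z)/\|z\|\to\infty$.*

*(i) The cells $Z_i=\partial w(z_i)$ are the domains of linearity of $w^*$. They form a locally finite face-to-face tessellation of $\mathbb R^m$ by polytopes.*

*(ii) Let $\xi_n\to\xi$, let $w_n\to w$ locally uniformly, and let $Mw_n=\xi_n^\#$. If $z_i^n\to z_i$ are corresponding sites, then $\partial w_n(z_i^n)\to Z_i$. If no point lies in more than $m+1$ cells of $w$, then $\partial w_n(z_i^n)$ is a polytope of type $[Z_i]$ for large $n$.*

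*Proof.* Let $N$ be a ball containing $Z_i$ in its interior. Choose $s>\|z_i\|$, with no site of norm $s$, so large that

$$w(z)-\langle x,z\rangle>w(z_i)-\langle x,z_i\rangle\qquad(\|z\|=s,\ x\in N).$$

For $x\in N$, all minimizers of $w-\langle x,\cdot\rangle$ lie in $B(0,s)$. Since $Mw$ is carried by the sites, the finitely many cells with sites in $B(0,s)$ cover almost all of $N$. Being closed, they cover $N$, and no other cell meets $N$. Thus on $N$ the function $w^*$ is the maximum of the corresponding affine functions $\langle x,z_j\rangle-w(z_j)$. This proves (i) and gives

$$Z_i=\{x:\langle x,z_j-z_i\rangle\le w(z_j)-w(z_i)\ \text{ for all }z_j\in B(0,s),\ j\ne i\}.$$

For large $n$, the same $N$ and $s$ work for $w_n$. So $\partial w_n(z_i^n)$ is given by a finite system of inequalities converging to this one. As $Z_i$ is bounded and has interior points, the cells converge. Under the last hypothesis, each vertex of $Z_i$ satisfies exactly $m$ of the inequalities with equality. The type of such a system is stable under small perturbations. □

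The *typical cell* $Z(\nu)$ is the random polytope defined by

$$E\,\Phi(Z(\nu))=E\sum_i\chi(z_i)\,\Phi(Z_i-\operatorname{cen}Z_i),$$

where $\chi\ge0$ has integral one. By stationarity, its law does not depend on $\chi$. By uniqueness, its law is invariant under orthogonal maps, so we may place $Z(\nu)$ in any $m$-dimensional Euclidean space.

## 4. Strong Law for Facets

For almost every unit vector $v$, let $R(v)$ be the restriction to $v^\perp$ of the Alexandrov Hessian of $h_K$. Its eigenvalues are the principal radii of curvature, and its determinant is the density of $\varphi$. For $\sigma$-almost every $v$ we may therefore define $\widehat R(v)=R(v)/(\det R(v))^{1/m}$. We give the countable set of combinatorial types the discrete topology.

**Theorem 4.** *Let $d\ge3$, and let $X$ have a density and a finite mean. With probability one, for every bounded continuous function $\Phi$ of a unit vector, a compact convex set, and a combinatorial type,*

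$$\frac1n\sum_{i=1}^n\Phi\bigl(U_i,\ n^{1/m}(F_i-\operatorname{cen}F_i),\ [F_i]\bigr)\longrightarrow\int E\,\Phi\bigl(v,\ \rho(v)^{1/m}\widehat R(v)^{1/2}Z(\nu_v),\ [Z(\nu_v)]\bigr)\,\sigma(dv),\tag{4}$$

*where $Z(\nu_v)$ is placed in $v^\perp$.*

*Proof.* Fix a sample sequence for which Theorem 1 holds and Lemma 2 below holds in both the upper and the lower half-space. Let $\mathbf y$ be uniform in $J=[-k,k]^m$, where $k$ is a positive integer. From now on, $\mathbf y$ is the only source of randomness in the magnifications (2).

Since $u_n\to u$, the expectation of $\Delta w_{n,\mathbf y}(B(0,s))$ is bounded in $n$ for each $s$. Together with Lemma 2, this makes $(\mathbf y,\xi_{n,\mathbf y},w_{n,\mathbf y})$ tight. Let $(\mathbf y,\Pi,w)$ be any subsequential limit in law. Then $Mw=\Pi^\#$, and given $\mathbf y=y$, the configuration $\Pi$ is Poisson with intensity $dz\,q(y,r)\,dr$. Shifting $\mathbf y$ by $n^{-1/m}z$ changes its law by $o(1)$ in total variation. Hence, for almost every $y$, the conditional law of $(\Pi,w)$ is invariant under rational translations, and by continuity under all translations.

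Fix a continuous, compactly supported $\chi\ge0$ with integral one. Let $\psi\ge0$ be continuous and supported in the interior of $J$. Then

$$\int\psi(y)\int\chi\,dD^2w_{n,y}\,dy=\int\psi_n\,dD^2u_n\longrightarrow\int\psi\,dD^2u,$$

because $\psi_n(y)=\int\psi(y-n^{-1/m}z)\chi(z)\,dz$ tends to $\psi$ uniformly. Put $A(y)=E[\int\chi\,dD^2w\mid\mathbf y=y]$. Fatou's lemma gives $A(y)\,dy\le D^2u$ in the interior of $J$, in the sense of quadratic forms. The left side is absolutely continuous. Therefore, with $H$ the Alexandrov Hessian of $u$,

$$A(y)\le H(y),\qquad\det H(y)=b(y)\qquad\text{for almost every }y.\tag{5}$$

Fix such a $y$ with $\lambda(y)>0$, and let $v$ be the direction of $(y,1)$. Put

$$\bar r=b/\lambda,\qquad\widehat H=H/b^{1/m},\qquad T=\lambda^{1/m}\widehat H^{1/2},$$

and define $\tilde w$ by $w(z)=(\bar r/\lambda)^{1/m}\tilde w(Tz)$. The configuration with sites $Tz_i$ and masses $r_i/\bar r$ is Poisson with intensity $dz\,\nu_v(dr)$, and it gives the Monge–Ampère measure of $\tilde w$. Since $(\bar r/\lambda)^{1/m}T^2=H$, (5) shows that the mean Hessian of $\tilde w$ is at most $I$. So $\tilde w$ is a solution in the sense of Theorem 3. The cells of $w$ are the images of those of $\tilde w$ under $\bar r^{1/m}\widehat H^{1/2}$.

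Let $\pi_v$ be the restriction of $\pi$ to $v^\perp$, so that $|\det\pi_v|=v_d$. Homogeneity of $h_K$ gives $H(y)=v_d\,\pi_vR(v)\pi_v^{\mathsf T}$. Hence $G=\pi_v^{-1}\bar r^{1/m}\widehat H^{1/2}$ has $GG^{\mathsf T}$ proportional to $R(v)$, and $|\det G|=\bar r/v_d=\rho(v)$. It follows that

$$G=\rho(v)^{1/m}\widehat R(v)^{1/2}O\tag{6}$$

for some linear isometry $O:\mathbb R^m\to v^\perp$.

Now let $\Phi\ge0$. Denote the $i$th summand in (4) by $\Phi_i$, and the integrand on the right by $\overline\Phi(v)$. Summing over the $Y_i$ in the upper half-space, we have

$$\frac1n\sum_i\Phi_i\ \ge\ \int_J\sum_i\chi\bigl(n^{1/m}(y_i-y)\bigr)\Phi_i\,dy.$$

Take a subsequence along which the left side tends to its lower limit and the triple converges in law. Use Skorokhod's representation to make the convergence almost sure. By (3), Theorem 3, and Lemma 1(ii), the sum on the right converges to the corresponding sum over the cells of $w$ whenever $\lambda(\mathbf y)>0$. By (6), the conditional mean of this limit is $\lambda(y)\overline\Phi(v)$. Fatou's lemma yields

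$$\liminf_n\frac1n\sum_i\Phi_i\ge\int_J\overline\Phi(v)\,\lambda(y)\,dy.$$

The measure $\lambda(y)\,dy$ represents $\sigma$ on the upper hemisphere. Let $k\to\infty$ and add the inequality for the lower half-space. The lower limit of the left side of (4) is then at least the right side. Applying this to $\Phi-\inf\Phi$ and $\sup\Phi-\Phi$ completes the proof. □

**Lemma 2.** *For almost every sample sequence and every $J$ as above, $(\mathbf y,\xi_{n,\mathbf y})$ converges in law to $(\mathbf y,\Pi)$, where, given $\mathbf y=y$, the configuration $\Pi$ is Poisson with intensity $dz\,q(y,r)\,dr$.*

*Proof.* Averaged over $\mathbf y$, the number of sites in $B(0,s)$ with masses in a set $A$ is at most $C_s\,n^{-1}\#\{i:(Y_i)_d\in A\}$. Almost surely, the empirical law of the $(Y_i)_d$ converges to an absolutely continuous law. This gives tightness.

It remains to identify the Laplace functionals, and countably many test functions suffice. Let $\psi$ be continuous on $J$, and let $g\ge0$ be Lipschitz with compact support in $\mathbb R^m\times(0,\infty)$. Form $\xi_{n,y}^\theta$ as in (2), but from the points $X_i-\theta$, and put

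$$\Psi_n(\theta)=\int_J\psi(y)\exp\Bigl(-\int g\,d\xi^\theta_{n,y}\Bigr)dy.$$

Changing one sample point affects the integrand on a set of volume $O(1/n)$. The bounded differences inequality [14] gives

$$P(|\Psi_n(\theta)-E\Psi_n(\theta)|>\varepsilon)\le2e^{-c\varepsilon^2n}.$$

Also, $\Psi_n$ is Lipschitz in $\theta$ with constant $O(n^2)$. An $n^{-3}$-net and the Borel–Cantelli lemma show that $\Psi_n-E\Psi_n\to0$ uniformly on $\|\theta\|\le1$, almost surely.

Let $q_\theta$ be formed from $p(\cdot+\theta)$ as $q$ is from $p$. Then $E\Psi_n(\theta)=\int_J\psi\,(1-a_{n,\theta}/n)^n\,dy$, where

$$a_{n,\theta}(y)=\iint(1-e^{-g(z,r)})\,q_\theta(y+n^{-1/m}z,r)\,dz\,dr.$$

Translations are continuous in $L^1$. So, as $n\to\infty$ and $\theta\to0$, the function $a_{n,\theta}$ tends in $L^1(dy)$ to $a(y)=\iint(1-e^{-g(z,r)})q(y,r)\,dz\,dr$. Since $\overline X_n\to0$, we get $\Psi_n(\overline X_n)\to\int_J\psi e^{-a}\,dy$, which is the Poisson value. □

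## 5. Number of Faces

Theorem 4 leaves open the possibility that a few facets carry most of the vertices. To exclude it, we assume that for some constants $C,c>0$,

$$p(x)\le Ce^{-c\|x\|}\ \text{ on }\mathbb R^d,\qquad p(x)\ge c\ \text{ in a neighborhood of }EX.\tag{7}$$

Every log-concave density satisfies (7). In this section, constants depend only on $p$. Let $\deg F_i$ be the number of other facets that meet $F_i$.

**Theorem 5.** *Let $d\ge3$ and assume (7).*

*(i) For all $n>d$ and $k\ge0$, we have $P(\deg F_1>k)\le Ce^{-ck}$.*

*(ii) For $0\le j\le d-1$,*

$$\frac{f_j(P_n)}n\longrightarrow\int\gamma_j(\nu_v)\,\sigma(dv),\qquad\text{where }\ \gamma_j(\nu)=\frac{E f_j(Z(\nu))}{d-j}.$$

*The convergence holds in $L^\alpha$ for every $1\le\alpha<\infty$, and the limit is positive and finite.*

*Proof.* (i) We may assume that $n$ is large. By (7), $b$ is locally bounded above and away from zero, so $u$ is strictly convex by Theorem 2. By compactness there are $\delta_0,t_0>0$ with the following property. On the event $\mathcal E$ that $P_n$ is within Hausdorff distance $\delta_0$ of $K$,

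$$\{u_n-\ell\le t_0\}\subset[-2,2]^m\quad\text{whenever }\ell\text{ supports }u_n\text{ at a point of }[-1,1]^m.\tag{8}$$

We claim that $P(\mathcal E^c)\le Ce^{-cn}$. The solution of Minkowski's problem is weakly continuous in the measure. So $\mathcal E$ holds once finitely many Lipschitz functions $g$ have nearly the same integrals against $\varphi$ and against the surface area measure of $P_n$. The $1$-homogeneous extension $\tilde g$ of $g$ is Lipschitz [4, Lemma 1], so the two integrals differ by at most

$$\Bigl|\frac1n\sum\tilde g(X_i)-E\tilde g(X)\Bigr|+C\|\overline X_n\|.$$

Bernstein's inequality proves the claim.

Put $w=w_{n,0}$ and $\Omega=n^{1/m}[-2,2]^m$, and let $N(S)$ count the sites of $\xi_{n,0}$ in $S$. Let $\mathcal Q$ be the family of the $O(n)$ unit lattice cubes that meet $n^{1/m}[-1,1]^m$. For a convex body $S$, put $S^-=\frac12(S+\operatorname{cen}S)$.

Call $Q\in\mathcal Q$ *$k$-regular* if the following holds for every convex body $S\subset\Omega$ that has $|S|\le k$ and contains a ball of radius $e^{-\varepsilon k}$ centered in $Q$:

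$$N(S)+Mw(S)\le C_1k,\qquad\text{and}\qquad Mw(S^-)\ge c_1k\ \text{ if }|S|=k.\tag{9}$$

The constants $\varepsilon,C_1,c_1$ are those of Lemma 3 below. Let $\Lambda(Q)$ be the $\Delta w$-measure of the closed $2$-neighborhood of $Q$. On $\mathcal E$ the functions $u_n$ are uniformly Lipschitz, so

$$\sum_Q\Lambda(Q)\le Cn\,\Delta u_n([-3,3]^m)\le Cn.$$

Let $k_0,c_0,\kappa$ be as in Lemma 4, and let $k_0\le k\le c_0n$. Call $Q$ *bad* if it is not $k$-regular, or is not $\kappa^mk$-regular, or has $\Lambda(Q)>e^{\varepsilon k}$. By Lemma 3 and the last display,

$$E\bigl[1_{\mathcal E}\,\#\{\text{bad cubes}\}\bigr]\le Cne^{-ck}.$$

Lemma 3 with $S=Q$ also gives $EN(Q)^2\le C$. By the Cauchy–Schwarz inequality, the expected number of sites in bad cubes on $\mathcal E$ is at most $Cne^{-ck/2}$. Lemma 4 now gives, with new constants,

$$E\,\#\{i:r_i>0,\ y_i\in[-1,1]^m,\ \deg F_i>C_1\kappa^mk\}\le Cne^{-ck}.$$

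The sphere is covered by $2d$ charts of this kind. Since the facets are exchangeable and $\deg F_1<n$, assertion (i) follows after adjusting constants.

(ii) By Lemma 5, $P_n$ is almost surely simple. Hence

$$f_j(P_n)=\frac1{d-j}\sum_if_j(F_i),\qquad 1\le f_j(F_i)\le(\deg F_i)^m.$$

For fixed $\tau$, Theorem 4 shows that $n^{-1}\sum_i\min(f_j(F_i),\tau)$ converges almost surely and boundedly to $\int E\min(f_j(Z(\nu_v)),\tau)\,\sigma(dv)$. The remainder has $L^\alpha$ norm at most that of $(f_j(F_1)-\tau)_+$. By (i), this tends to zero as $\tau\to\infty$, uniformly in $n$, and $Ef_j(F_1)$ is bounded in $n$. Letting $\tau\to\infty$ proves (ii). □

**Lemma 3.** *There are $\varepsilon,C_1,c_1>0$ such that, for $1\le k\le n$, each $Q\in\mathcal Q$ is $k$-regular with probability at least $1-Ce^{-ck}$.*

*Proof.* Put $\beta=e^{-\varepsilon k}$. Until the last step, no constant depends on $\varepsilon$.

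A body $S$ as in (9) has diameter at most $Ck\beta^{1-m}$. By John's theorem, $S$ lies between a simplex with centroid $\operatorname{cen}S$ and a bounded dilate of that simplex about its centroid. The simplex contains a ball of radius $c\beta$ about its centroid. Round the vertices of suitable dilates to a grid whose mesh is a small multiple of $\beta$. This gives a deterministic family of at most $(Ck/\beta)^C$ simplices with two properties:

- Each $S$ lies in a member $T^+$ with $|T^+|\le Ck$.
- If $|S|=k$, then $S^-$ contains the $c\beta$-neighborhood of a member $T^-$ with $|T^-|\ge ck$.

Next we deal with the centering. Fix a small $a>0$. By Bernstein's inequality, $\|\overline X_n\|\le a\sqrt{k/n}$ with probability at least $1-Ce^{-ck}$. Take an $\eta$-net of the ball of this radius, where $\eta$ is a small multiple of $\beta n^{-1/m}$. Since $m\ge2$, the net has at most $(Ck/\beta)^d$ points. We make two estimates for a fixed net point $\theta$, and use them when $\|\overline X_n-\theta\|\le\eta$.

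For the upper bound, put $T=n^{-1/m}T^+$. If the $i$th site lies in $S\subset T^+\cap\Omega$, then $x=X_i-\theta$ satisfies $r_i\le|x_d|+1$ and belongs to

$$\Gamma^+=\{x:\operatorname{dist}(\pi x,x_dT)\le C\eta\}.$$

By the choice of $\eta$, the simplex $T$ contains a ball of radius $C\eta$. So the slice of $\Gamma^+$ at height $x_d$ has volume at most $(1+|x_d|)^m|T|$. By (7), the independent variables

$$V_i=(2+|(X_i-\theta)_d|)\,1_{\Gamma^+}(X_i-\theta)$$

satisfy $Ee^{sV_i}\le1+Ck/n$ for a small fixed $s>0$. Hence $P(\sum V_i>C_1k)\le e^{-k}$ for large $C_1$. Also $N(S)+Mw(S)\le\sum V_i$.

For the lower bound, let

$$\Gamma^-=\{r(y,1):y\in n^{-1/m}T^-,\ a\le r\le2a\}.$$

Since $T^-\subset\Omega$ and $a$ is small, (7) gives $P(X_i-\theta\in\Gamma^-)\ge ck/n$. With probability at least $1-e^{-ck/8}$, at least $ck/2$ indices have $X_i-\theta\in\Gamma^-$. For these indices $r_i\ge a/2$, and the site is within $Cn^{1/m}\eta$ of $T^-$, hence in $S^-$. This gives $Mw(S^-)\ge c_1k$.

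A union bound over the simplices and net points bounds the failure probability by $Ce^{-ck}+(Cke^{\varepsilon k})^Ce^{-ck}$. Now choose $\varepsilon$ small. □

**Lemma 4.** *There are $k_0,\kappa\ge1$ and $0<c_0\le\kappa^{-m}$ with the following property. Suppose that $\mathcal E$ holds and $k_0\le k\le c_0n$. Let $Q$ be $k$-regular and $\kappa^mk$-regular, with $\Lambda(Q)\le e^{\varepsilon k}$. If the site of $F_i$ lies in $Q\cap n^{1/m}[-1,1]^m$, then $\deg F_i\le C_1\kappa^mk$.*

*Proof.* Translate $w$, $Q$, and $\Omega$ so that the site is $0$, and add a constant so that $w(0)=0$. Let $t=c_2k^{2/m}$, with $c_2$ to be chosen. For $x\in\partial w(0)$, put

$$w_x=w-\langle x,\cdot\rangle\ge0,\qquad S_x=\{w_x\le t\}.$$

By (8), $S_x\subset\Omega$ if $c_0$ is small. By (1) and convexity, $w_x\le C\Lambda(Q)e^{-\varepsilon k}\le C$ on $B(0,e^{-\varepsilon k})$. So $S_x$ contains this ball if $k_0$ is large.

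We first show that $|S_x|<k$. Otherwise, intersect $S_x$ with a ball about $0$ to obtain a body $S$ of volume $k$ to which (9) applies. For $z\in S^-$ we have $z+\frac12(S-\operatorname{cen}S)\subset S$. Since $0\le w_x\le t$ on $S$, it follows that $\partial w_x(S^-)\subset2t(S-\operatorname{cen}S)^\circ$. The Blaschke–Santaló inequality gives

$$c_1k\le Mw(S^-)\le Ct^m/k=Cc_2^mk.$$

This is false if $c_2$ is small, and we fix such a $c_2$.

Next we show that $0$ lies well inside $S_x$. If $e\in tS_x^\circ$, then $w_x-\langle e,\cdot\rangle$ vanishes at $0$ and is nonnegative on the boundary of $S_x$. It therefore has a minimum in the interior. Hence $tS_x^\circ\subset\partial w_x(S_x)$, and (9) gives

$$|S_x|\,|S_x^\circ|\le k\cdot C_1k/t^m=C_1/c_2^m.$$

Apply a linear map that makes the John ellipsoid of $S_x$ a unit ball. Then $S_x\subset B(0,2m)$, and $|S_x|$ is bounded below. So $S_x^\circ$ contains $B(0,1/(2m))$ and has bounded volume, and thus has bounded diameter. Consequently $S_x$ contains a ball of fixed radius about $0$. Undoing the map, we get

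$$-S_x\subset\kappa S_x\qquad\text{for all }x\in\partial w(0),\tag{10}$$

with a constant $\kappa\ge1$.

Finally, fix $x_0\in\partial w(0)$, and let $F_j$ meet $F_i$. The normal cone of $P_n$ at a common point is pointed, and by (8) its section at height one is bounded. So $Y_j$ lies in the upper half-space, and its site $z_j$ satisfies $w_x(z_j)=0$ for some $x\in\partial w(0)$. By (10), $-z_j/\kappa\in S_x$, whence

$$\langle x_0,-z_j/\kappa\rangle\le w(-z_j/\kappa)\le t+\langle x,-z_j/\kappa\rangle.$$

Thus $w_{x_0}(z_j)=\langle x-x_0,z_j\rangle\le\kappa t$, and convexity gives $z_j\in\kappa S_{x_0}$. All neighbors of $F_i$ therefore have sites in the single convex body $\kappa S_{x_0}\cap\Omega$. This body has volume at most $\kappa^mk$ and contains $B(0,e^{-\varepsilon k})$. Apply (9) with $\kappa^mk$ in place of $k$. □

**Lemma 5.** *For every density $p$, the polytope $P_n$ is almost surely simple.*

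*Proof.* For $n=d+1$ it is a simplex. For $n\ge d+2$, it suffices by symmetry to show that $F_1,\dots,F_{d+1}$ almost surely have no common point.

The vector $(Y_1,\dots,Y_{n-1})$ has a density. Fix $U_1,\dots,U_{d+1}$ and $Y_{d+2},\dots,Y_{n-1}$, and choose $a\ne0$ with $\sum_{i\le d+1}a_iU_i=0$. A common point forces $\sum a_ih_{P_n}(U_i)=0$. Moving the lengths of $Y_1,\dots,Y_{d+1}$ in the direction $a$ leaves $Y_n$ unchanged.

Suppose that two polytopes $P,P'$ on one such line both satisfy this equation. Their mixed volumes then satisfy $V(P',\dots,P',P)=V(P)$ and $V(P,\dots,P,P')=V(P')$. Minkowski's first inequality gives $V(P)=V(P')$, and its equality case makes $P$ and $P'$ translates. So each line contains at most one exceptional point, and Fubini's theorem applies. □

**Example.** Let $X$ be uniform in a convex body with centroid $0$. Along each ray from $0$, the conditional density of $\|X\|$ is proportional to $r^{d-1}$ on an interval starting at $0$. Hence $\nu_v$ is the law $\nu_*$ with density proportional to $r^{d-1}$ on $[0,(d+1)/d]$, whatever the direction and the body. Therefore

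$$Ef_j(P_n)\sim\gamma_j(\nu_*)\,n$$

with the same constant for a ball, a simplex, and every other convex body in $\mathbb R^d$. The limiting proportion of facets of each combinatorial type is also the same. Likewise, all nondegenerate Gaussian laws give one set of constants, with $\nu_v$ the $\chi_d$ law scaled to mean one.

## 6. Final Remarks

1. For $d=3$, Lemma 5 and Euler's relation already give $2n-4$ vertices, so Theorem 5(ii) is of interest for $d\ge4$. Theorem 4 has content also for $d=3$, where it gives an almost sure limit for the proportion of facets with any given number of sides.

2. Without (7), Theorem 4 and Lemma 5 still give $\liminf f_j(P_n)/n\ge\int\gamma_j(\nu_v)\,\sigma(dv)$ almost surely. We do not know how far (7) can be weakened in Theorem 5, nor whether the convergence there is almost sure. We have no closed form for $\gamma_0(\nu)$ when $d\ge4$.

3. The dual potentials of the periodic transport problems in [8] have stationary Hessians with mean $I$. Their accumulation points are therefore solutions in the sense of Section 3, with $m=2$ and $\nu=\delta_1$. Theorem 3 thus answers the uniqueness question of [8] modulo affine functions. It says nothing about the affine part, which involves the divergent shift studied there.

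## References

1. Abdallah, H., and Mérigot, Q. (2015). On the reconstruction of convex sets from random normal measurements. *Discrete Comput. Geom.* **53**, 569–586.
2. Aldous, D., and Steele, J. M. (2004). The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures* (H. Kesten, ed.), Springer, Berlin, pp. 1–72.
3. Aurenhammer, F., Hoffmann, F., and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* **20**, 61–76.
4. Bonetti, M., and Vitale, R. A. (2000). Asymptotic behavior of a set-statistic. *Discrete Comput. Geom.* **23**, 333–341.
5. Böröczky, K., Machado, J. M., and Ramos, J. P. G. (2026). Quantitative stability for Minkowski's problem. arXiv:2603.17726.
6. Caffarelli, L. A. (1990). A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. *Ann. of Math.* **131**, 129–134.
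7. Dwyer, R. A. (1991). Higher-dimensional Voronoi diagrams in linear expected time. *Discrete Comput. Geom.* **6**, 343–367.
8. Goldman, M., Huesmann, M., and Otto, F. (2018). A large-scale regularity theory for the Monge–Ampère equation with rough data and application to the optimal matching problem. arXiv:1808.09250.
9. Gutiérrez, C. E. (2001). *The Monge–Ampère Equation*. Birkhäuser, Boston.
10. Huesmann, M., and Sturm, K.-T. (2013). Optimal transport from Lebesgue to Poisson. *Ann. Probab.* **41**, 2426–2478.
11. Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer, Cham.
12. Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.
13. Lautensack, C., and Zuyev, S. (2008). Random Laguerre tessellations. *Adv. in Appl. Probab.* **40**, 630–650.
14. McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, Cambridge University Press, Cambridge, pp. 148–188.
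15. Reitzner, M. (2005). The combinatorial structure of random polytopes. *Adv. Math.* **191**, 178–208.
16. Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn. Cambridge University Press, Cambridge.
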